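# Sharp distortion thresholds for lattices following the axes of optimal structures of cubic symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cubic material design of Czubacki and Lewiński the anisotropy axes are chosen independently at each point, and the optimal axes need not be tangent to any smooth orthogonal coordinate system. Here they are required to follow a *lattice*, meaning a single-valued bi-Lipschitz system of orthogonal coordinates. The distortion of a coordinate family is the factor by which the densities of its surfaces and lines depart from constants.

For every single load case the infimum of the compliance is unchanged if the distortion of one family is bounded by any number above $\sqrt2+\sqrt3$ and that of the other two by $19$. Such lattices follow exactly every frame field that is continuous off a closed null set, integrable or not. If one axis is close enough to a constant, a prescribed bound above $1+\sqrt2$ suffices for all three families. Neither $\sqrt2+\sqrt3$ nor $1+\sqrt2$ can be lowered: for a range of costs including the trace of the Hooke tensor, smaller bounds strictly increase the infimum for a toroidal shell and a block, respectively, under suitable self-equilibrated tractions.

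*Keywords:* free material design, cubic symmetry, isostatic surfaces, convex integration.

## 1. Introduction

This paper asks how far the optimal structures of [Czubacki and Lewiński 2015] can be made to conform to a lattice of cells. In that work the compliance of a spatial body is minimized over the moduli $a,b,c$ and the frame $N=(n_1,n_2,n_3)\in SO(3)$ of the Hooke tensor
$$\boldsymbol C=a\boldsymbol J+b\boldsymbol L_N+c\boldsymbol M_N \tag{1-1}$$
under the cost condition
$$\int_\Omega(\alpha_1a+\alpha_2b+\alpha_3c)\,dx=\Lambda,\qquad \alpha_i>0. \tag{1-2}$$
Here $\boldsymbol J\tau$ is the spherical part of $\tau$, while $\boldsymbol L_N\tau$ and $\boldsymbol M_N\tau$ are its off-diagonal and traceless diagonal parts in the frame $N$. The weights $(1,3,2)$ give the cost $\operatorname{tr}\boldsymbol C$. For $\alpha_2>\alpha_3$ the optimal axes are the principal axes of the optimal stress. The method was applied to bone in [Czubacki et al. 2017]. A general theory for convex classes of materials is given in [Bołbotowski and Lewiński 2022].

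Czubacki and Lewiński suggest making the optimal material cellular, and in their Section 3 they use the trajectories of its axes as curvilinear coordinates. In three dimensions this meets a classical obstruction. A unit field $r$ normal to a smooth family of surfaces satisfies
$$r\cdot\operatorname{curl}r=0. \tag{1-3}$$
Principal axes of stress generally violate (1-3), so Lamé's isostatic surfaces do not exist; see [Weingarten 1881]. Numerical methods that turn optimized orientations into lattices therefore fit coordinates to the axes approximately, or give up the regular connectivity of the grid [Arora et al. 2019; Geoffroy-Donders et al. 2020; Groen et al. 2020; Wu et al. 2021].

The argument leading to (1-3) assumes that each coordinate keeps to one axis. The tensor (1-1), however, is unchanged by the 24 rotations of the cube, so a nonsmooth coordinate may change its axis from point to point.

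The closest earlier result concerns this effect for a constant frame in the plane. Kleiner, Müller, Székelyhidi and Xie [2026] construct area-preserving bi-Lipschitz maps whose gradient is diagonal on one set of positive measure and antidiagonal on the rest. To the author's recollection, the number $1+\sqrt2$ already occurs there as a condition on a configuration of four matrices. No novelty is claimed for that planar phenomenon. The author knows of no earlier construction for nonintegrable spatial frames, nor of matching lower bounds.

We study the following problem.

> *Minimize the compliance over designs of cubic symmetry whose axes are those of a bi-Lipschitz orthogonal coordinate system, and find how much distortion must be allowed in order to recover the unrestricted optimum.*

Two thresholds appear. Locally, the distortion needed to follow a nonintegrable frame is $1+\sqrt2$. Globally, the best bound that can always be guaranteed for one coordinate family is $\sqrt2+\sqrt3$. These numbers solve $\frac12(\kappa+\kappa^{-1})=\sqrt2$ and $\frac12(\kappa+\kappa^{-1})=\sqrt3$, and they arise from the face diagonal and the body diagonal of the cube.

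The construction uses the convex integration of Müller and Šverák [2003], with dependence on $x$ treated in the spirit of [Müller and Sychev 2001]. The lower bounds borrow test functions from the theory of viscosity solutions, comparison on cones (cf. [Crandall et al. 2001]), and the idea of the strong constancy lemma of Allard [1986].

Throughout, $\Omega\subset\mathbb R^3$ is a bounded connected Lipschitz domain, $e_1,e_2,e_3$ is the standard basis, and $E_{ij}=e_i\otimes e_j$. A frame is a rotation matrix, and its columns are its axes. The group of the 24 rotations of the cube is $\mathcal O$. The rotation about $e_3$ through the angle $\theta$ is $Q_\theta$. The symmetric gradient of $v$ is $\varepsilon(v)$, and $\|\cdot\|$ is the Euclidean norm of a tensor.

## 2. Optimum design problem

Tractions $T$ act on a part $\Gamma_1$ of the boundary, and the remaining part $\Gamma_2$, possibly empty, is a support. Let $\Sigma(\Omega)$ be the set of symmetric fields $\tau\in L^1$ such that
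$$\int_\Omega\tau\cdot\varepsilon(v)\,dx=\int_{\Gamma_1}T\cdot v\,ds$$
for all $v\in C^1(\overline\Omega)$ vanishing on $\Gamma_2$. We assume that this set is nonempty. The compliance of a measurable design with $a,b,c\ge0$ is
$$Y=\inf_{\tau\in\Sigma(\Omega)}\int_\Omega\Big(\frac{\|\boldsymbol J\tau\|^2}{a}+\frac{\|\boldsymbol L_N\tau\|^2}{b}+\frac{\|\boldsymbol M_N\tau\|^2}{c}\Big)dx,$$
where $0/0=0$ and $t/0=\infty$ for $t>0$.

By the Cauchy–Schwarz inequality, the infimum of $Y$ over the moduli satisfying (1-2) is $Z(N)^2/\Lambda$, where
$$Z(N)=\inf_{\tau\in\Sigma(\Omega)}\int_\Omega g(N,\tau)\,dx,\qquad g(N,\tau)=\sqrt{\alpha_1}\|\boldsymbol J\tau\|+\sqrt{\alpha_2}\|\boldsymbol L_N\tau\|+\sqrt{\alpha_3}\|\boldsymbol M_N\tau\|. \tag{2-1}$$
Czubacki and Lewiński [2015, §3] showed that
$$\min_N g(N,\tau)=|||\tau|||:=\sqrt{\alpha_1/3}\,|\operatorname{tr}\tau|+\min(\sqrt{\alpha_2},\sqrt{\alpha_3})\,\|\operatorname{dev}\tau\|. \tag{2-2}$$
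Thus the unrestricted infimum is $J=Z^2/\Lambda$, with $Z=\inf_{\Sigma(\Omega)}\int_\Omega|||\tau|||\,dx$.

A **lattice** is a bi-Lipschitz map $\phi:\Omega\to\mathbb R^3$ such that, almost everywhere,
$$\nabla\phi_i=d_in_i,\qquad d_i>0,\qquad N=(n_1,n_2,n_3)\in SO(3). \tag{2-3}$$
Its cells are the preimages of the cubes of a fine regular grid. The number $d_i$ is the density of the coordinate surfaces normal to $n_i$. The number $l_i=d_1d_2d_3/d_i$ is the density of the coordinate lines parallel to $n_i$. The **distortion** $\kappa_i$ of the $i$-th family is defined by
$$\kappa_i^2=\max\Big\{\frac{\operatorname{ess\,sup}d_i}{\operatorname{ess\,inf}d_i},\ \frac{\operatorname{ess\,sup}l_i}{\operatorname{ess\,inf}l_i}\Big\}. \tag{2-4}$$
So each of the two densities stays within a factor $\kappa_i$ of a constant.

The lattice **follows** a frame field $R=(r_1,r_2,r_3)$ if $N(x)\in R(x)\mathcal O$ almost everywhere. Then $N$ and $R$ give the same Hooke tensor (1-1).

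For $k_i\in[1,\infty]$, let $J(k_1,k_2,k_3)$ be the infimum of $Y$ over the designs satisfying (1-2) whose frame is that of a lattice with $\kappa_i\le k_i$. Clearly $J(k_1,k_2,k_3)\ge J$.

**Theorem 1.** *Let $\delta>0$, and let $R:\Omega\to SO(3)$ be continuous on an open subset of full measure.*

(a) *The field $R$ is followed by a lattice with $\kappa_1\le\sqrt2+\sqrt3+\delta$ and $\kappa_2,\kappa_3\le19$.*

(b) *There is $\eta=\eta(\delta)>0$ such that, if $r_3$ stays within $\eta$ of a fixed unit vector, then $R$ is followed by a lattice with all $\kappa_i\le1+\sqrt2+\delta$.*

*In both cases one can have $|\det\nabla\phi-1|\le\delta$, with $\phi$ equal to a rotation on $\partial\Omega$.*

**Theorem 2.** *For all loads and weights as above, $J(k,19,19)=J$ whenever $k>\sqrt2+\sqrt3$.*

The lower bounds concern loads for which the optimal frame is stable. We say that the problem has a **regular optimum** if $\alpha_2>\alpha_3$, $\Gamma_2=\emptyset$, and there are smooth fields $v$, $s>0$ and $R$ near $\overline\Omega$ with the following properties. First, $A=\operatorname{dev}\varepsilon(v)$ and $\sigma=sA$ satisfy
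$$\|A\|=\sqrt{\alpha_3},\qquad|\operatorname{tr}\varepsilon(v)|<\sqrt{3\alpha_1},\qquad\operatorname{div}\sigma=0. \tag{2-5}$$
Second, $T$ is the boundary traction of $\sigma$. Third, the eigenvalues of $\sigma$ are simple and nonzero, and $R$ is a frame of its eigenvectors. Section 6 shows that $\sigma$ and $R$ are then optimal.

**Theorem 3.** *Suppose that the problem has a regular optimum.*

(a) *If at some point of $\Omega$ at most $q$ of the axes $r_j$ satisfy* (1-3), *and more than $q$ of the numbers $k_i$ are smaller than $1+\sqrt2$, then $J(k_1,k_2,k_3)>J$.*

(b) *If $\Omega$ contains a compact $C^1$ surface without boundary whose unit normal $\nu$ satisfies $(\nu\cdot r_j)^2=\frac13$ for $j=1,2,3$, then $J(k,\infty,\infty)>J$ for $k<\sqrt2+\sqrt3$.*

**Theorem 4.** *Let $\alpha_2>\alpha_3$.*

(a) *There is a rectangular block with a regular optimum for which $J(k,k,k)>J$ if $k<1+\sqrt2$, and $J(k,k,k)=J$ if $k>1+\sqrt2$.*

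(b) *There is a toroidal shell with a regular optimum for which $J(k,\infty,\infty)>J$ if $k<\sqrt2+\sqrt3$, and $J(k,19,19)=J$ if $k>\sqrt2+\sqrt3$.*

*Above the thresholds these infima are attained.*

## 3. Laminates of rectangular cells

A lattice follows $R$ exactly when $\nabla\phi\,R=DP$ almost everywhere, with $D=\operatorname{diag}(d_1,d_2,d_3)$ and $P\in\mathcal O$. We first find which matrices can be obtained by laminating those of the compact set
$$K(k_1,k_2,k_3)=\{DP:\ P\in\mathcal O,\ \det D=1,\ 1/k_i\le d_i\le k_i\}.$$

A function on $3\times3$ matrices is rank-one convex if it is convex along lines of rank-one direction. The hull $S^{rc}$ of a compact set $S$ consists of the matrices at which every rank-one convex function that is nonpositive on $S$ is nonpositive. It is compact, equals its own hull, and contains each rank-one segment whose ends it contains. Left and right multiplications preserve rank-one convexity, so
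$$S_1^{rc}S_2^{rc}\subset(S_1S_2)^{rc}. \tag{3-1}$$

Put $\Delta_k=\{\operatorname{diag}(t,1/t,1):1/k\le t\le k\}$.

**Lemma 5.** *Let $0\le\theta<\psi<\pi/2$ and $k=\sec\psi+\tan\psi$. There is $\mu\in[0,1)$ such that $h(Q_\theta)\le\mu\,h(Q_\psi)$ for every rank-one convex $h$ that is nonpositive on $\Delta_k$.*

*Proof.* Represent by $(x+iy,z)$ the matrix
$$\begin{pmatrix}x+z&-y&0\\y&x-z&0\\0&0&1\end{pmatrix}.$$
A nonzero direction in this affine space has rank one if $x^2+y^2=z^2$. Hence
$$\ell_1(t)=(e^{i\theta}(1+it),\,t),\qquad \ell_2(t)=(e^{i\psi}(1-it),\,t)$$
are rank-one lines, with $\ell_1(0)=Q_\theta$ and $\ell_2(0)=Q_\psi$. They meet at $t_0=\tan\frac12(\psi-\theta)\in(0,\tan\psi)$.

The points $\ell_1(-\tan\theta)=(\sec\theta,-\tan\theta)$ and $\ell_2(\tan\psi)=(\sec\psi,\tan\psi)$ belong to $\Delta_k$. Convexity along $\ell_1$ and then along $\ell_2$ gives the assertion with
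$$\mu=\frac{\tan\theta}{\tan\theta+t_0}\Big(1-\frac{t_0}{\tan\psi}\Big).\qquad\square$$

Note that $k=1+\sqrt2$ for $\psi=\pi/4$, and $k=\sqrt2+\sqrt3$ for $\cos\psi=1/\sqrt3$.

**Lemma 6.** (a) *If $k>1+\sqrt2$, then every $Q_\theta$ lies in $(\Delta_k\mathcal O_3)^{rc}$, where $\mathcal O_3=\{Q_{j\pi/2}:j=0,1,2,3\}$.*

(b) *If $k>\sqrt2+\sqrt3$ and $k'>(1+\sqrt2)^2k$, then $SO(3)\subset K(k,k',k')^{rc}$.*

*Proof.* In both parts let $\psi$ correspond to $k$ as in Lemma 5.

(a) Let $h$ be rank-one convex and nonpositive on $\Delta_k\mathcal O_3$. Suppose that $M=\max_\theta h(Q_\theta)$ is positive. Compose $h$ with a right multiplication by an element of $\mathcal O_3$ and, if necessary, with transposition. We may then assume that the maximum is attained at some $\theta\in[0,\pi/4]$. Since $\psi>\pi/4$, Lemma 5 gives $M\le\mu M$, a contradiction.

(b) Write $K=K(k,k',k')$, and let $U,U'$ be rotations about $e_1$. Apply (a) to $U$ and $U'$, with the axis $e_1$ and the constant $\sqrt{k'/k}$. By (3-1),
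$$U\Delta_kU'P\subset K^{rc}\qquad(P\in\mathcal O). \tag{3-2}$$
Indeed, the resulting products have determinant $1$ and one nonzero entry in each row and column. Its modulus lies in $[1/k,k]$ in the first row and in $[1/k',k']$ in the others.

Let $h$ be rank-one convex and nonpositive on $K$. Suppose that it has a positive maximum $M$ over $SO(3)$, attained at $Q$. The first row of $Q$ has an entry of modulus at least $1/\sqrt3$. Euler's decomposition therefore gives $Q=UQ_\theta U'P$ with $\theta\in[0,\pi/2]$ and $\cos\theta\ge1/\sqrt3$, so that $\theta<\psi$. By (3-2), Lemma 5 applies to $F\mapsto h(UFU'P)$. It gives $M\le\mu M$, again a contradiction. $\square$

Convex integration requires open sets of matrices. The next lemma shows that the three-parameter families of rectangular cells lie in the interior of their own hull in the nine-dimensional space of matrices.

**Lemma 7.** *Let $k>1+\sqrt2$. Let $\mathcal D$ be a bounded, connected, relatively open set of positive diagonal matrices containing the positive diagonal matrices of $K(k,k,k)$. Let $H$ be the union of the hulls of all compact subsets of $\mathcal D\mathcal O$. Then $H$ is bounded and open.*

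*Proof.* The set $H$ lies in the convex hull of $\mathcal D\mathcal O$, so it is bounded. It contains the rank-one segments whose ends it contains, and $H\mathcal O=H$.

Call a matrix $X$ *free at* $D\in\mathcal D$ if $D'+tX\in H$ for all diagonal $D'$ and real $t$ with $(D',t)$ near $(D,0)$. This property is preserved by scalar multiplication and does not depend on the diagonal of $X$. Taking midpoints of rank-one segments gives the following rule.

(R) If $X+B$ and $X-B$ are free, and $B$ agrees off the diagonal with a matrix of rank at most one, then $X$ is free.

The condition on $B$ holds if $B$ is supported in one row, in one column, or in a pair of positions $ij,ji$.

*Step 1: if the six matrices $E_{ij}$, $i\ne j$, are free at $D$, then $D\in\operatorname{int}H$.* We show that every $X$ with zero diagonal is free.

Suppose first that $X$ has two nonzero entries. If they lie in one row, in one column, or in transposed positions, use (R) with $B$ obtained by changing the sign of one of them. Otherwise, up to renumbering, $X=xE_{12}+yE_{23}$. Take
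$$B=xE_{12}-yE_{23}+E_{13}, \tag{3-3}$$
which is the off-diagonal part of $(e_1-ye_2)\otimes(xe_2+e_3)$. Then $X+B$ is supported in a row and $X-B$ in a column, so $X$ is free.

Whenever two nonzero entries of $X$ share a row or a column, (R) reduces $X$ to two matrices with one nonzero entry fewer. Among matrices with three nonzero entries, this leaves only $xE_{12}+yE_{23}+zE_{31}$, up to renumbering. For this matrix, (3-3) gives two three-entry matrices already treated. Among four or more entries, two always share a row. Hence every $X$ is free.

Apply this to the 64 matrices with off-diagonal entries $\pm1$. It follows that $H$ contains the vertices of a small coordinate box centred at $D$. The edges have rank one, so $H$ contains the box.

*Step 2: $I\in\operatorname{int}H$.* By Lemma 6(a) and (3-1), $D_1Q_\theta D_2\in H$ for all $\theta$ and all diagonal $D_1,D_2$ near $I$. Put $X_\rho=E_{21}-\rho^2E_{12}$. Then
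$$\operatorname{diag}(d_1,d_2,d_3)+tX_\rho=\operatorname{diag}\Big(\frac{d_1}{\cos\theta},\frac{d_2}{q\cos\theta},d_3\Big)\,Q_\theta\operatorname{diag}(1,q,1),$$
where $q=\rho\sqrt{d_2/d_1}$ and $\theta=\arctan(\rho t/\sqrt{d_1d_2})$. Thus $X_\rho$ is free at $I$ for $\rho$ near $1$.

By (R), the free matrices in the span of $E_{12}$ and $E_{21}$ form a linear subspace. It contains two independent matrices $X_\rho$, so it is the whole span. The other two coordinate planes are treated in the same way, and Step 1 applies.

*Step 3: $\mathcal D\subset\operatorname{int}H$.* Any two points of $\mathcal D$ are joined in $\mathcal D$ by a polygonal line with sides parallel to the coordinate axes. Up to renumbering, it therefore suffices to consider a segment in $\mathcal D$ from $D_0\in\operatorname{int}H$ to $D=D_0+sE_{33}$, with $s\neq0$.

Fix $t$ of the same sign as $s$, so small that $6|t|<|s|$ and $D+rE_{33}\in\mathcal D$ for $|r|\le6|t|$. Put
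$$F(r,q,x,y)=D'+rE_{33}-q\,(e_3+xe_1)\otimes(e_3+ye_2).$$
Let $D'$ be diagonal and near $D$, let $x,y$ be small, and let $|r|\le6|t|$. Then $F\in\mathcal D$ for $q=0$, while $F$ is near $D_0$ for $q=s+r$. Hence $F\in H$ for all $q$ between these values.

Taking $r=q=t$, with $y=0$ or $x=0$, shows that $E_{13}$ and $E_{32}$ are free at $D$. Next, the matrices
$$F(6t,3t,x,y)\qquad\text{and}\qquad F(-2t,t,-3x,-3y)$$
belong to $H$. Their difference is the rank-one matrix $6t\,(e_3-xe_1)\otimes(e_3-ye_2)$, and their mean is $D'-6txyE_{12}$. So $E_{12}$ is free at $D$. Exchanging the indices $1$ and $2$ gives the other three matrices, and Step 1 applies.

*Step 4: $H$ is open.* We now know that $\mathcal D\mathcal O\subset\operatorname{int}H$. Every point of $\operatorname{int}H$ is interior to a box whose vertices lie in $H$, and this box lies in the hull of a single compact subset of $\mathcal D\mathcal O$. By a finite covering, the hull of any compact subset of $\operatorname{int}H$ lies in $H$.

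If $F\in S^{rc}$ with $S\subset\mathcal D\mathcal O$ compact, it follows that $F+X\in(S+X)^{rc}\subset H$ for all small $X$. $\square$

## 4. Construction of the lattices

We use [Müller and Šverák 2003, Theorem 3.1] in the following form. Let $S$ be compact, let $V\supset S$ be open, and let $F\in S^{rc}$. Then an affine map with gradient $F$ on a ball is a uniform limit of piecewise affine Lipschitz maps that have the same boundary values and gradients in $V$ almost everywhere. Countably many pieces are allowed.

*Proof of Theorem 1.* In case (a), take $K=K(k,k',k')$ as in Lemma 6(b), with $k<\sqrt2+\sqrt3+\delta$ and $k'<19$. This is possible because $(1+\sqrt2)^2(\sqrt2+\sqrt3)<18.4$. In case (b), take $K=K(k,k,k)$ with $1+\sqrt2<k<1+\sqrt2+\delta$.

The positive diagonal matrices of $K$ form a compact convex set in the variables $\log d_i$, on which $l_i=1/d_i$. Let $\mathcal D$ be a convex open neighbourhood of this set in those variables. Choose it so small that densities in $\overline{\mathcal D}$ obey the asserted bounds on the distortions and the determinant.

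The set $H$ of Lemma 7 is open. In case (a) it contains $SO(3)$. In case (b) it contains a neighbourhood of the circle $\{Q_\theta\}$, and we rotate the space so that the fixed vector is $e_3$. Thus in both cases $R(x)\in H$, provided in case (b) that $\eta$ is small.

Put $H_m=\{F\in H:\operatorname{dist}(F,\mathcal D\mathcal O)<1/m\}$. Starting from $\phi^0(x)=x$, we construct piecewise affine maps $\phi^m$, equal to the identity outside $\Omega$, with
$$\nabla\phi^mR\in H_m\quad\text{a.e. in }\Omega\qquad(m\ge1). \tag{4-1}$$

Suppose that $\phi^m$ is given. Near almost every $x_0\in\Omega$, the field $R$ is continuous and $\phi^m$ is affine. Its gradient there lies in $(SR(x_0)^T)^{rc}$ for some compact $S\subset\mathcal D\mathcal O$. Since $H_{m+1}$ is open, there is an open $V\supset SR(x_0)^T$ with $VR(x)\subset H_{m+1}$ for all $x$ near $x_0$.

By Vitali's theorem, cover almost all of $\Omega$ by disjoint small balls about such points, and apply the quoted theorem in each. This gives $\phi^{m+1}$, uniformly as close to $\phi^m$ as we wish. The maps are uniformly Lipschitz because $H$ is bounded.

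Strong convergence follows by the mollification argument of Müller and Šverák. Choose mollifiers $\chi_m$ of radii $\rho_m\downarrow0$, and then the maps $\phi^{m+1}$, so that
$$\|\chi_m*\nabla\phi^m-\nabla\phi^m\|_{L^1}\le2^{-m},\qquad\|\phi^{m+1}-\phi^m\|_\infty\le2^{-m}\rho_m .$$
The uniform limit $\phi$ satisfies $\|\chi_m*\nabla(\phi-\phi^m)\|_{L^1}\le C2^{-m}$. Hence $\nabla\phi^m\to\nabla\phi$ in $L^1(\Omega)$. By (4-1), $\nabla\phi\,R\in\overline{\mathcal D}\mathcal O$ almost everywhere in $\Omega$.

It remains to prove invertibility. A special case of [Ball 1981, Theorem 2] states that a Lipschitz map of a ball, equal to the identity on the boundary, with positive Jacobian and essentially bounded inverse gradient, is a bi-Lipschitz homeomorphism of that ball. Apply this on a ball containing $\overline\Omega$. $\square$

*Proof of Theorem 2.* Let $\tau\in\Sigma(\Omega)$. Approximate it in $L^1$ by a field $\tilde\tau$ that is constant on the cubes of a grid. On each cube choose a constant frame $R$ attaining (2-2) for $\tilde\tau$. Both $g$ and $|||\cdot|||$ are uniformly Lipschitz in the stress, so
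$$Z(R)\le\int_\Omega g(R,\tau)\,dx\le\int_\Omega|||\tau|||\,dx+C\|\tau-\tilde\tau\|_{L^1}.$$
The right-hand side can be made arbitrarily close to $Z$. By Theorem 1(a), $R$ is followed by an admissible lattice. $\square$

## 5. Rigidity of families of small distortion

A **$\kappa$-family** on an open set $G$ is a triple $(u,\beta,n)$, with $u$ locally Lipschitz and $n$ a measurable unit vector field, such that
$$\nabla u=d\,n,\qquad\beta=l\,n,\qquad\operatorname{div}\beta=0,\qquad1/\kappa\le d,l\le\kappa. \tag{5-1}$$
A lattice with $\kappa_1\le\kappa$ gives one: take suitable constant multiples of $\phi_1$ and $\nabla\phi_2\times\nabla\phi_3$. The same holds for the other two families.

Let $\omega(n,R)$ be the distance from $n$ to the set $\{\pm r_1,\pm r_2,\pm r_3\}$. Let $W(R)$ be the union of the six closed balls having the segments $[r/\kappa,\kappa r]$, $r=\pm r_j$, as diameters. A point $p$ of the ball associated with $r$ is nonzero and satisfies
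$$p\cdot r\ge\gamma|p|,\qquad\gamma=\frac{2}{\kappa+\kappa^{-1}}. \tag{5-2}$$
We have $\gamma>1/\sqrt2$ for $\kappa<1+\sqrt2$, and $\gamma>1/\sqrt3$ for $\kappa<\sqrt2+\sqrt3$.

**Lemma 8.** *Let $R$ be continuous on $G$. Let $(u^m,\beta^m,n^m)$ be $\kappa$-families such that $u^m\to u$ locally uniformly and $\omega(n^m,R)\to0$ in measure.*

(a) *If $w\in C^1$ and $u-w$ has a local extremum at $x_0$, then $\nabla w(x_0)\in W(R(x_0))$.*

(b) *If the restriction of $u$ to a $C^1$ surface has a local extremum at an interior point $x_0$ of the surface, then the unit normal $\nu$ there satisfies $\max_j|\nu\cdot r_j(x_0)|\ge\gamma$.*

*Proof.* Changing the signs of the families reduces both assertions to the case of a maximum.

(a) Add $|x-x_0|^2$ to $w$, so that the maximum is strict. Suppose that $p=\nabla w(x_0)\notin W(R(x_0))$. The inequality $(dr-p)\cdot(lr-p)\le0$ describes the ball with diameter $[dr,lr]$. Hence this product has a positive lower bound for $r=\pm r_j(x_0)$ and $d,l\in[1/\kappa,\kappa]$.

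By continuity there are a small ball $G_0$ about $x_0$ and numbers $c_0,\eta>0$ such that
$$(\nabla u^m-\nabla w)\cdot(\beta^m-p)\ge c_0\quad\text{a.e. in }G_0\cap\{\omega(n^m,R)<\eta\}. \tag{5-3}$$
Adjust $w$ by a constant so that $u-w$ is positive at $x_0$ and negative on $\partial G_0$. For large $m$, the function $(u^m-w)_+$ vanishes near $\partial G_0$ and is positive on a fixed smaller ball. Since $\beta^m-p$ is divergence-free,
$$\int_{G_0\cap\{u^m>w\}}(\nabla u^m-\nabla w)\cdot(\beta^m-p)\,dx=0 .$$
The integrand is uniformly bounded, and (5-3) holds outside a set whose measure tends to zero. This is a contradiction.

(b) Write the surface locally as $\{\chi=0\}$ with $\nabla\chi\ne0$. Let $x_t$ maximize $u-|x-x_0|^2-t\chi^2$ on a small closed ball about $x_0$. Then $x_t\to x_0$ as $t\to\infty$. By (a),
$$2(x_t-x_0)+2t\chi(x_t)\nabla\chi(x_t)\in W(R(x_t)).$$
These vectors are bounded. Any limit point is parallel to $\nu$ and lies in $W(R(x_0))$, so (5-2) applies. $\square$

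Below $1+\sqrt2$, this lemma prevents a family from changing its axis as the scale decreases. Put
$$\Pi=\{y:y_1=1,\ y_2^2+y_3^2\le1\},\qquad\Phi_u(x,\rho)=\min_{y\in\Pi}u(x+\rho y)-u(x).$$

**Lemma 9.** *For $\kappa<1+\sqrt2$ there is $\eta\in(0,\frac12)$ with the following property. Let $(u,\beta,n)$ be a $\kappa$-family on the ball $B(x,2\rho)$, and let the mean of $\omega(n,I)$ over this ball be at most $\eta$. Then $\Phi_u(x,\rho)\ge0$ implies $\Phi_u(x,\rho/2)\ge0$.*

*Proof.* By translation and scaling take $x=0$, $\rho=1$ and $u(0)=0$. If no $\eta$ exists, the Arzelà–Ascoli theorem gives a sequence as in Lemma 8, with $R=I$, whose limit satisfies
$$\Phi_u(0,1)\ge0\ge\Phi_u(0,\tfrac12).$$
The minimum of $u$ over the solid cone $\{ty:0\le t\le1,\ y\in\Pi\}$ is then attained at some point $y^*$ with $0<y_1^*<1$.

If $y^*$ lies on the lateral surface of the cone, apply Lemma 8(b) to that surface. Otherwise apply it to the plane through $y^*$ normal to $e_1+e_2$. In both cases $\max_j|\nu_j|=1/\sqrt2<\gamma$, a contradiction. $\square$

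**Lemma 10.** *In the setting of Lemma 8, let $\kappa<1+\sqrt2$ and $R\in C^1$. Each point of differentiability of $u$ has a neighbourhood on which $n^m$ converges in measure to one of the six fields $\pm r_j$. On that neighbourhood this field satisfies* (1-3).

*Proof.* Let $x_0$ be such a point, and put $p=\nabla u(x_0)$. There is $w\in C^1$ such that $u-w$ has a local maximum at $x_0$ [Evans 2010, §10.1.2]. Hence $p\in W(R(x_0))$.

Replace $R$ by $RP$ with a suitable $P\in\mathcal O$, and rotate the space. We may then assume that $R(x_0)=I$ and $p_1\ge\gamma|p|>|p|/\sqrt2$. In particular $p\cdot y>0$ on $\Pi$.

Take $\eta$ from Lemma 9. Choose $\rho_0$ so small that $\Phi_u(x_0,\rho_0)>0$, that $B(x_0,3\rho_0)\Subset G$, and that $|r_j-e_j|\le\eta/2$ on this ball for each $j$. By uniform convergence there is a ball $G_1\subset B(x_0,\rho_0)$ about $x_0$ such that $\Phi_{u^m}(x,\rho_0)>0$ for all $x\in G_1$ and all large $m$.

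Restrict $\omega(n^m,R)$ to $B(x_0,3\rho_0)$, and let $S_m$ be the set where its Hardy–Littlewood maximal function exceeds $\eta/2$. The weak $L^1$ estimate gives $|S_m|\to0$. For $x\in G_1\setminus S_m$, Lemma 9 applies at every radius $\rho\le\rho_0$. By induction,
$$\Phi_{u^m}(x,2^{-i}\rho_0)\ge0\qquad(i=0,1,2,\dots).$$

Letting $i\to\infty$ gives $n^m(x)\cdot y\ge0$ for all $y\in\Pi$, at almost every such $x$. Thus $n^m(x)$ makes an angle of at most $\pi/4$ with $e_1$, and its distance from each of $-r_1,\pm r_2,\pm r_3$ exceeds $\frac12$. Since $\omega(n^m,R)\to0$ in measure, $n^m\to r_1$ in measure on $G_1$.

Passing to a weak limit in (5-1) gives $\nabla u=\bar d\,r_1$ on $G_1$, with $\bar d\ge1/\kappa$. For every $\chi\in C_c^\infty(G_1)$,
$$0=\int\nabla u\cdot\operatorname{curl}(\chi r_1)\,dx=\int\chi\,\bar d\;r_1\cdot\operatorname{curl}r_1\,dx .$$
This proves (1-3). $\square$

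## 6. Lower bounds for the compliance

Assume that the problem has a regular optimum. By (2-2) and (2-5),
$$\tau\cdot\varepsilon(v)=\tfrac13\operatorname{tr}\tau\operatorname{tr}\varepsilon(v)+\operatorname{dev}\tau\cdot A\le|||\tau|||\le g(N,\tau). \tag{6-1}$$
The first inequality is an equality exactly when $\tau$ is a nonnegative multiple of $\sigma$. Since $\alpha_2>\alpha_3$, the second is an equality exactly when $\boldsymbol L_N\tau=0$.

The integral of $\tau\cdot\varepsilon(v)$ is the same for all $\tau\in\Sigma(\Omega)$. It therefore equals $Z$, and $\sigma$ is optimal. The value $J$ is attained by the frame $R$ with $a=b=0$ and $c$ proportional to $\|\sigma\|$.

A nearly optimal design could in principle carry its stress on a small set and leave the frame arbitrary elsewhere. The next lemma excludes this.

**Lemma 11.** *If $N^m$ are measurable frame fields with $Z(N^m)\to Z$, then $\omega(n_i^m,R)\to0$ in measure for $i=1,2,3$.*

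*Proof.* Put $\mathcal E(x,N,\tau)=g(N,\tau)-\tau\cdot\varepsilon(v)(x)\ge0$. Choose $\tau^m\in\Sigma(\Omega)$ with $\int_\Omega\mathcal E(x,N^m,\tau^m)\,dx\to0$. These fields are bounded in $L^1$. Write
$$\tau^m=(1+t^m)\sigma+\xi^m,\qquad\xi^m\cdot\sigma=0.$$
The function $\mathcal E$ is continuous, is positively homogeneous in $\tau$, and vanishes only on multiples of $\sigma$. By compactness, for each $\eta>0$ there is $C_\eta$ with
$$\|\xi^m\|\le\eta\|\tau^m\|+C_\eta\,\mathcal E(x,N^m,\tau^m).$$
Hence $\xi^m\to0$ in $L^1$.

Extend $t^m$ and $\xi^m$ by zero outside $\Omega$. Since $\Gamma_2=\emptyset$, the field $t^m\sigma+\xi^m$ is divergence-free in $\mathbb R^3$. Thus $\sigma\nabla t^m=-\operatorname{div}\xi^m$. Because $\sigma$ is smooth and invertible near $\overline\Omega$,
$$\nabla t^m=\operatorname{div}F^m+\zeta^m,\qquad F^m=-\sigma^{-1}\xi^m,\qquad|\zeta^m|\le C\|\xi^m\|.$$

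All these fields have compact support. After mollifying them, we can write
$$t^m=\Delta^{-1}\operatorname{div}\operatorname{div}F^m+\Delta^{-1}\operatorname{div}\zeta^m,$$
where $\Delta^{-1}$ is the Newtonian potential. The first operator is of weak type $(1,1)$ by the Calderón–Zygmund theorem. The second has a locally integrable kernel. Consequently
$$\big|\{x\in\Omega:|t^m|>\eta\}\big|\le C\eta^{-1}\|\xi^m\|_{L^1}\qquad(\eta>0),$$
and this estimate persists when the mollification is removed.

Thus $\tau^m\to\sigma$ in measure. Since $\mathcal E$ is Lipschitz in $\tau$, it follows that $\mathcal E(x,N^m,\sigma)\to0$ in measure. The continuous function $\mathcal E(x,N,\sigma(x))$ on $\overline\Omega\times SO(3)$ vanishes only when $N$ diagonalizes $\sigma(x)$. The eigenvalues are simple, so this means $N\in R(x)\mathcal O$, and the assertion follows by compactness. $\square$

*Proof of Theorem 3.* Suppose that the restricted infimum equals $J$. Then there are admissible lattices with $Z(N^m)\to Z$. Each index $i$ with $k_i<\infty$ gives a sequence of $k_i$-families. After subtracting constants and passing to a subsequence, their functions $u_i^m$ converge locally uniformly to locally Lipschitz functions $u_i$. By Lemma 11, the hypotheses of Lemma 8 hold.

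(a) By continuity, at most $q$ axes satisfy (1-3) at each point of some open set. By Rademacher's theorem this set contains a point where all $u_i$ with $k_i<1+\sqrt2$ are differentiable. Lemma 10 assigns to each of these families an axis satisfying (1-3) near that point. Distinct families receive distinct axes, because the vectors $n_i^m$ are mutually orthogonal. This gives more than $q$ such axes, a contradiction.

(b) The function $u_1$ attains a maximum on the compact surface. Lemma 8(b) gives $1/\sqrt3\ge2/(k+k^{-1})$, that is, $k\ge\sqrt2+\sqrt3$. $\square$

## 7. Structures attaining the two thresholds

We now prove Theorem 4. The statements above the thresholds will follow from Theorem 1, since a lattice following $R$ carries the optimal design itself.

**Case 1: a twisted block.** Put $q(x_3)=\sqrt{(1-x_3^2)/3}$ and $\lambda=\frac12\sqrt{\alpha_3}$. Define
$$v=\lambda\Big(x_1+x_2x_3,\ \ -x_2+x_1x_3,\ \ 3\int_0^{x_3}q\,dz-x_1x_2\Big)-\frac{\lambda}{\sqrt3}\,x .$$
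Then
$$A=\lambda\begin{pmatrix}1-q&x_3&0\\x_3&-1-q&0\\0&0&2q\end{pmatrix},\qquad\operatorname{tr}\varepsilon(v)=\lambda(3q-\sqrt3),$$
and $\|A\|^2=\lambda^2(2+2x_3^2+6q^2)=\alpha_3$. The field $\sigma=A/q$ depends only on $x_3$ and has a constant third column, so it is divergence-free.

The eigenvalues of $A/\lambda$ are $-q\pm\sqrt{1+x_3^2}$ and $2q$. They are simple and nonzero for $x_3^2<\frac12$. Take $\Omega=(-\frac12,\frac12)^2\times(-h,h)$, with $h\le\frac12$ so small that the trace condition in (2-5) holds. For the weights $(1,3,2)$ one may take $h=\frac12$. The tractions of $\sigma$ then define a problem with a regular optimum.

The optimal frame is $R=Q_{\theta(x_3)}$ with $\theta=\frac12\arctan x_3$. Hence
$$r_1\cdot\operatorname{curl}r_1=r_2\cdot\operatorname{curl}r_2=-\theta'\ne0 .$$
Theorem 3(a) gives $J(k,k,k)\ge J(k,k,\infty)>J$ for $k<1+\sqrt2$. Since $r_3=e_3$, Theorem 1(b) shows that $J(k,k,k)=J$ is attained for every $k>1+\sqrt2$.

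**Case 2: a toroidal shell.** In cylindrical coordinates $(r,\varphi,x_3)$ consider the torus
$$r=\varrho+\cos\vartheta,\qquad x_3=\sin\vartheta,\qquad\varrho>1.$$
Its normal is $\nu=\cos\vartheta\,e_r+\sin\vartheta\,e_3$. Refer tensors to the orthonormal basis $(e_\varphi,\partial_\vartheta\nu,\nu)$. Put $\lambda=\sqrt{\alpha_3/6}$ and $w=1-2r/\varrho$, and prescribe on the torus
$$v=\lambda(\varrho\,e_r+w\nu),\qquad s=1 .$$
The tangential strains are
$$\varepsilon_{11}=\lambda\,\frac{\varrho+w\cos\vartheta}{r}=\lambda(w+2),\qquad\varepsilon_{22}=\lambda w,\qquad\varepsilon_{12}=0 .$$
Prescribe the normal derivative of $v$ so that
$$\varepsilon_{13}=\lambda\sqrt{3/2},\qquad\varepsilon_{23}=\lambda\sqrt{1/2},\qquad\varepsilon_{33}=\lambda(w+1).$$
These Cauchy data are analytic. On the torus they give
$$A=\lambda\begin{pmatrix}1&0&\sqrt{3/2}\\0&-1&\sqrt{1/2}\\\sqrt{3/2}&\sqrt{1/2}&0\end{pmatrix},\qquad\operatorname{tr}\varepsilon(v)=-\frac{6\lambda\cos\vartheta}{\varrho}.$$
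Thus $\|A\|^2=\alpha_3$, and the trace condition holds if $\varrho$ is large.

The characteristic polynomial of $A/\lambda$ is $t^3-3t-1$, whose roots are simple and nonzero. Moreover
$$\nu\cdot A^i\nu=\tfrac13\operatorname{tr}A^i\qquad(i=0,1,2).$$
This is a Vandermonde system for the numbers $(\nu\cdot r_j)^2$, so all three equal $\frac13$.

To extend the fields off the torus, let $z$ be the signed distance from it, and consider the system
$$\operatorname{div}(sA)=0,\qquad A\cdot\partial_zA=0,\qquad A=\operatorname{dev}\varepsilon(v). \tag{7-1}$$
It is affine in $y=\partial_z^2v$ and $y_0=\partial_zs$. Its homogeneous part is
$$s\,\big[\operatorname{dev}\operatorname{sym}(y\otimes\nu)\big]\nu+y_0A\nu=0,\qquad A\nu\cdot y=0 .$$
Multiplying the first equation by $y$ gives $\operatorname{dev}\operatorname{sym}(y\otimes\nu)=0$, and hence $y=0$. Then $y_0=0$, because $A\nu\ne0$.

So (7-1) can be solved for $\partial_z^2v$ and $\partial_zs$. The other terms involve derivatives of $v$ of order at most two and of $s$ of order at most one, all of lower order in $z$. The Cauchy–Kovalevskaya theorem gives analytic solutions near each point of the torus. By uniqueness they fit together in a neighbourhood of the torus.

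The second equation in (7-1) keeps $\|A\|=\sqrt{\alpha_3}$. The strict inequalities and the conditions on the eigenvalues persist for small $|z|$. On the torus the eigenvectors are constant in the moving basis, so they extend to a smooth frame $R$ near it.

A thin shell $\Omega=\{|z|<h\}$, loaded by the tractions of $sA$, therefore has a regular optimum. Theorem 3(b) gives the strict inequality below $\sqrt2+\sqrt3$, and Theorem 1(a) gives attainment above it. $\square$

## 8. Final remarks

The threshold $1+\sqrt2$ is not special to the block. Take any regular optimum and a point where some axis violates (1-3), and load a small ball about that point by the tractions of $\sigma$. By Theorem 3(a), every common bound $k<1+\sqrt2$ increases the infimum of the compliance, however small the ball and however slight the violation. By Theorem 1(b), any $k>1+\sqrt2$ costs nothing once the ball is small enough.

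The lattices constructed here are rough. If a lattice following a smooth frame is $C^1$ on a ball, the assignment of axes to coordinates is constant there, and all three axes satisfy (1-3). The block thus shows that optimal trajectories need not form a smooth coordinate system, although a bi-Lipschitz one exists. The lattice condition restricts only the axes; realization of the moduli by particular cells is not addressed.

Several questions remain open. The behaviour exactly at the two thresholds is undecided, and the gaps in Theorem 3 are not estimated numerically. The bound $19$ is not claimed to be sharp, so for $\alpha_2>\alpha_3$ the best common bound for all three families and all loads is only placed between $\sqrt2+\sqrt3$ and $19$. Finally, the lower bound for the shell uses the single-valuedness of the coordinates, whereas the rigidity below $1+\sqrt2$ is local.
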